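# The Price of Conditioning in Bregman Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Clustering with a Bregman divergence is the standard extension of $k$-means beyond squared Euclidean distance. Its general guarantees deteriorate with the condition number $\kappa$ of the function that generates the divergence, and the true rate of deterioration has been unknown. We determine this rate for three central quantities. The best polynomial-time approximation ratio is $\Theta(\sqrt\kappa)$ unless P = NP, and it is attained by an algorithm that knows neither $\kappa$ nor the norm in which $\kappa$ is measured. The worst-case ratio of Bregman $k$-means++ is $\Theta(\kappa^{3/4}\log k)$, which improves the $O(\kappa^2\log k)$ bound of Ackermann and Blömer. The worst-case total sensitivity, which governs coreset constructions, is $\Theta(k+\sqrt{\kappa k})$. These rates are exact for generators that extend to the whole space, including all separable generators on a box in the Euclidean norm. On an arbitrary convex domain they hold up to a factor of at most $O(\log\kappa)$.

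## 1 Introduction

The $k$-means objective owes much of its usefulness to the fact that the best representative of a cluster is its mean. Banerjee et al. (2005) showed that this remains true when squared distance is replaced by any Bregman divergence $D$. The resulting problem is

$$\min_{|C|\le k}\ \sum_{x\in P}\ \min_{c\in C} D(x,c). \tag{1}$$

It covers hard clustering with exponential families, and it includes the Mahalanobis, Kullback–Leibler (KL) and Itakura–Saito objectives.

Lloyd's iteration carries over to (1) unchanged. The approximation theory does not, because $D$ is asymmetric and has no triangle inequality. The usual remedy is to assume that $D$ lies between two multiples of a squared norm. The ratio $\kappa$ of these multiples is the condition number of the generating function, and the divergence is then called $(1/\kappa)$-similar. This assumption underlies approximation schemes whose running time is exponential in $k$ (Ackermann et al., 2010), as well as coreset constructions (Lucic et al., 2016). Blömer et al. (2016) survey the area.

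When $k$ is part of the input, one can ignore $D$, run a $k$-means algorithm in the norm, and lose a factor $O(\kappa)$. We know of no better bound for the class as a whole. On the negative side, the problem is NP-hard for almost every divergence (Ackermann et al., 2011) and APX-hard for KL (Cicalese and Laber, 2018), but neither result grows with $\kappa$. Abdullah and Venkatasubramanian (2015) observed that such structure constants pervade the guarantees for Bregman clustering and near neighbor search, and asked whether they are intrinsic. They gave evidence that they are for near neighbor search. We address the question for clustering.

> **Q1:** What is the best approximation ratio achievable in polynomial time, as a function of $\kappa$?

In practice, (1) is usually attacked by sampling. Bregman $k$-means++ extends the seeding rule of Arthur and Vassilvitskii (2007), and Ackermann and Blömer (2009) proved that its ratio is $O(\kappa^2\log k)$. Related curvature-dependent guarantees appear in Nock et al. (2008) and Jegelka et al. (2008). Large datasets are compressed by importance sampling, at a cost governed by the total sensitivity, for which the analysis of Lucic et al. (2016) gives $O(\kappa k)$.

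> **Q2:** How does $\kappa$ actually affect these sampling methods?

We answer both questions with matching upper and lower bounds.

First, we show that the divergence is within a factor $O(\sqrt\kappa)$ of a squared metric. This yields an $O(\sqrt\kappa)$-approximation that only evaluates the generator at the data points and their midpoints.

Second, we prove that a ratio of $c_0\sqrt\kappa$ is NP-hard to achieve, for an absolute constant $c_0>0$. This holds for every large fixed $\kappa$, with a separable generator.

Third, we show that the ratio of Bregman $k$-means++ is $\Theta(\kappa^{3/4}\log k)$, jointly in $\kappa$ and $k$. The lower bound survives subsequent Lloyd iterations. A change of sampling weights gives $O(\sqrt\kappa\log k)$.

Finally, we show that the worst-case total sensitivity is $\Theta(k+\sqrt{\kappa k})$. Conditioning therefore has no effect on its order once $k\ge\kappa$.

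Several ingredients have precedents. Chaudhuri and McGregor (2008) cluster under KL through a surrogate metric. Acharyya et al. (2013) obtain squared metrics by adding quadratic terms in the points and their gradients to a symmetrized divergence. Our auxiliary metric is built from the same two terms, and what we need is its sharp comparison with the one-sided divergence. That comparison multiplies a primal and a dual lower bound on $D$, a device that Li et al. (2021) use to obtain margin bounds of order $\kappa^{-1/2}$ for Bregman proximal methods.

Section 2 fixes the setting, Section 3 answers Q1, and Section 4 answers Q2. Section 5 lists what remains open. All proofs are in the appendices.

**Notations.** We write $[n]=\{1,\dots,n\}$, $\|\cdot\|_*$ for the dual of a norm $\|\cdot\|$, and $e_i$ for a standard basis vector. Datasets are multisets. Asymptotic notation hides only absolute constants.

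## 2 Problem Setup

Let $\mathcal X\subseteq\mathbb R^d$ be convex with nonempty interior, and let $w:\mathcal X\to\mathbb R$ be convex and continuously differentiable.

**Definition 2.1 (Bregman Clustering).** The divergence generated by $w$ is

$$D(x,y)=w(x)-w(y)-\langle\nabla w(y),x-y\rangle .$$

For finite $P,C\subset\mathcal X$, let $D(x,C)=\min_{c\in C}D(x,c)$ and $\mathrm{cost}(P,C)=\sum_{x\in P}D(x,C)$. The minimum cost over $|C|\le k$ is denoted by $\mathrm{OPT}$.

We assume that $P$ has more than $k$ distinct points, since otherwise $\mathrm{OPT}=0$. The best single center for a set $A$ is its mean $c_A$ (Banerjee et al., 2005), and its cost is

$$\mathrm{opt}(A):=\sum_{x\in A}D(x,c_A)=\sum_{x\in A}w(x)-|A|\,w(c_A). \tag{2}$$

Thus $\mathrm{OPT}$ is also the minimum of $\sum_j\mathrm{opt}(A_j)$ over partitions of $P$ into $k$ nonempty parts.

**Condition 2.2.** There are a norm $\|\cdot\|$ and constants $0<\mu\le L$ such that

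$$\frac\mu2\|x-y\|^2\le D(x,y)\le\frac L2\|x-y\|^2\qquad\text{for all }x,y\in\mathcal X .$$

We write $\kappa=L/\mu$.

For a Mahalanobis norm this is exactly $(1/\kappa)$-similarity. Our upper bounds allow any norm.

**Definition 2.3 (Effective Condition Number).** The generator $w$ is *extendable* if it is the restriction of a function that satisfies Condition 2.2 on all of $\mathbb R^d$ with the same norm and constants. Set

$$\bar\kappa=\begin{cases}\kappa&\text{if $w$ is extendable,}\\ \kappa(3+\ln\kappa)&\text{otherwise.}\end{cases}$$

In the Euclidean norm, every separable generator $w(x)=\sum_if_i(x_i)$ on a box is extendable, because each $f_i$ can be continued by quadratics of curvature $\mu$. This covers the standard examples, such as KL and Itakura–Saito on $[a,b]^d$ with $a>0$. All our lower bounds use separable generators on $\mathbb R^d$ and the Euclidean norm, so they have $\bar\kappa=\kappa$.

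## 3 Approximability of Bregman Clustering

We begin with the geometric fact behind all our upper bounds. Define a metric on $\mathcal X$ by

$$\delta(x,y)=\Big(\mu\|x-y\|^2+\frac1{\mu\bar\kappa}\|\nabla w(x)-\nabla w(y)\|_*^2\Big)^{1/2}.$$

**Proposition 3.1 (Primal–Dual Metric).** Under Condition 2.2, the following hold for all $x,y,c\in\mathcal X$.

(1) The divergence is comparable to $\delta^2$:

$$\frac14\delta(x,y)^2\le D(x,y)\le\frac{\sqrt{\bar\kappa}}2\,\delta(x,y)^2 .$$

(2) Moving the first argument has a controlled effect:

$$D(x,c)\le D(y,c)+\frac{\sqrt{\bar\kappa}}2\,\delta(x,y)^2+\sqrt{2\bar\kappa\,D(y,c)}\;\delta(x,y).$$

The metric $\delta$ depends on the norm and on the constants in Condition 2.2, which may be unknown. The following algorithm avoids them. It uses only the cost of placing two points in one cluster,

$$J(x,y):=\mathrm{opt}(\{x,y\})=w(x)+w(y)-2w\Big(\frac{x+y}2\Big).$$

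> **Algorithm 1: Shortest-Path Bregman Clustering**
>
> **Input:** data $P$, integer $k$, value oracle for $w$.
>
> 1. Form the complete graph on $P$ with edge lengths $\sqrt{J(x,y)}$, and compute its shortest-path metric $\rho$.
> 2. Run an $\alpha$-approximation algorithm for the metric $k$-means problem $\min_{C\subseteq P,\,|C|\le k}\sum_{x\in P}\rho(x,C)^2$.
> 3. Return the means of the resulting clusters.

Step 2 can be done in polynomial time with $\alpha=9+\epsilon$ for any fixed $\epsilon>0$ (Ahmadian et al., 2017). Edge lengths need only be computed to constant relative accuracy, which affects only the constant below.

**Theorem 3.2 (Approximation Ratio).** Under Condition 2.2, the output $C$ of Algorithm 1 satisfies

$$\mathrm{cost}(P,C)\le8\alpha\sqrt{\bar\kappa}\cdot\mathrm{OPT}.$$

Since the algorithm never sees the norm, the guarantee holds simultaneously for every norm in which Condition 2.2 is satisfied. It does not depend on $|P|$, $d$ or $k$.

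One might hope that an algorithm working directly with $D$ could do better than a reduction to a metric problem. The next theorem rules this out.

**Theorem 3.3 (Optimality of the Square Root).** There are absolute constants $c_0,\kappa_0>0$ with the following property. For every $\kappa\ge\kappa_0$ there is a piecewise quadratic $f:\mathbb R\to\mathbb R$ such that:

(1) in every dimension, $w(x)=\sum_if(x_i)$ has condition number at most $\kappa$ in the Euclidean norm;

(2) it is NP-hard to approximate $\mathrm{OPT}$ for this generator within a factor $c_0\sqrt\kappa$.

**Remark 3.4.** The function $f$ is a Huber loss plus a small quadratic, so it has high curvature only on a narrow interval. A cluster that stays on one side of the middle of that interval is cheap, and a cluster that straddles it is more expensive by a factor of order $\sqrt\kappa$. This is the same factor that Proposition 3.1 loses.

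## 4 Seeding and Coresets

We now turn to Q2, starting with the seeding rule.

> **Algorithm 2: Bregman $k$-means++**
>
> **Input:** data $P$, integer $k$.
>
> 1. Let $C$ consist of one uniformly random point of $P$.
> 2. Repeat $k-1$ times: sample $x\in P$ with probability proportional to $D(x,C)$, and add it to $C$.

**Theorem 4.1 (Ratio of Bregman $k$-means++).** Under Condition 2.2, the following hold.

(1) The output of Algorithm 2 satisfies

$$\mathbb E\,\mathrm{cost}(P,C)\le32\,\bar\kappa^{3/4}(2+\ln k)\,\mathrm{OPT}.$$

(2) If the sampling weight $D(x,C)$ is replaced by $\delta(x,C)^2$, then

$$\mathbb E\,\mathrm{cost}(P,C)\le32\,\bar\kappa^{1/2}(2+\ln k)\,\mathrm{OPT}.$$

The exponent $3/4$ comes from the last term in Proposition 3.1(2). An existing center can exaggerate the cost of an outlying point, which makes that point likely to be sampled. The same point can also be a poor center for its own cluster. Both effects can occur at full strength together.

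**Theorem 4.2 (Optimality of the Exponent $3/4$).** For every $\kappa\ge1$ and $k\ge3$, there are a dataset and a separable generator on $\mathbb R^{k-1}$ with condition number at most $\kappa$ for which Algorithm 2 has

$$\mathbb E\,\mathrm{cost}(P,C)=\Omega\big(\kappa^{3/4}\ln k\big)\cdot\mathrm{OPT}.$$

The bound remains valid if the seeding is followed by any number of Lloyd iterations.

In the worst case, then, sampling in proportion to the objective itself is polynomially worse in $\kappa$ than sampling in proportion to $\delta^2$.

We next consider data reduction. An *$\epsilon$-coreset* is a nonnegatively weighted subset of $P$ whose cost is within a factor $1\pm\epsilon$ of $\mathrm{cost}(P,C)$ for every $C$ with $|C|\le k$. The *sensitivity* of $x\in P$ (Langberg and Schulman, 2010) is

$$\sigma(x)=\sup_{|C|\le k}\frac{D(x,C)}{\mathrm{cost}(P,C)} .$$

**Theorem 4.3 (Total Sensitivity).**

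(1) Under Condition 2.2,

$$\sum_{x\in P}\sigma(x)\le k+14\sqrt{\bar\kappa k}.$$

Given access to $w$ and $\delta$, upper bounds on the sensitivities with sum $O(k+\sqrt{\bar\kappa k})$ can be computed in polynomial time.

(2) For every $\kappa\ge1$ and $k\ge1$, there are a dataset and a separable generator with condition number at most $\kappa$ for which the total sensitivity, and the size of every $\frac12$-coreset, are at least $(k+\sqrt{\kappa k})/24$.

**Corollary 4.4.** Under Condition 2.2, for every $\epsilon\in(0,\frac12)$, importance sampling produces with probability at least $2/3$ an $\epsilon$-coreset of size

$$O\Big(\frac{(k+\sqrt{\bar\kappa k})\,dk\,\log(2k)\log(2k\bar\kappa)}{\epsilon^2}\Big).$$

## 5 Conclusion and Future Direction

The condition number enters Bregman clustering at three different rates: $\sqrt\kappa$ for polynomial-time approximation, $\kappa^{3/4}\log k$ for $k$-means++, and $k+\sqrt{\kappa k}$ for total sensitivity. Two gaps remain. For generators that are not extendable, our bounds identify the exponents of $\kappa$ but differ by powers of $\log\kappa$. For the minimum size of a coreset, as opposed to the total sensitivity, Corollary 4.4 exceeds our lower bound by a factor of about $dk/\epsilon^2$. A dimension-free coreset with optimal dependence on $\kappa$ would be of particular interest.

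## References

A. Abdullah and S. Venkatasubramanian (2015). A directed isoperimetric inequality with application to Bregman near neighbor lower bounds. *STOC*.

S. Acharyya, A. Banerjee and D. Boley (2013). Bregman divergences and triangle inequality. *SDM*.

M. R. Ackermann and J. Blömer (2009). Coresets and approximate clustering for Bregman divergences. *SODA*.

M. R. Ackermann, J. Blömer and C. Scholz (2011). Hardness and non-approximability of Bregman clustering problems. *ECCC* TR11-015.

M. R. Ackermann, J. Blömer and C. Sohler (2010). Clustering for metric and nonmetric distance measures. *ACM Transactions on Algorithms*.

S. Ahmadian, A. Norouzi-Fard, O. Svensson and J. Ward (2017). Better guarantees for $k$-means and Euclidean $k$-median by primal-dual algorithms. *FOCS*.

D. Arthur and S. Vassilvitskii (2007). $k$-means++: the advantages of careful seeding. *SODA*.

A. Banerjee, S. Merugu, I. S. Dhillon and J. Ghosh (2005). Clustering with Bregman divergences. *JMLR*.

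J. Blömer, C. Lammersen, M. Schmidt and C. Sohler (2016). Theoretical analysis of the $k$-means algorithm: a survey. arXiv:1602.08254.

K. Chaudhuri and A. McGregor (2008). Finding metric structure in information theoretic clustering. *COLT*.

F. Cicalese and E. Laber (2018). Information theoretical clustering is hard to approximate. arXiv:1812.07075.

S. Dasgupta (2013). Algorithms for $k$-means clustering. Lecture notes, CSE 291, UC San Diego.

Y. Drori (2018). On the properties of convex functions over open sets. arXiv preprint.

D. Feldman, M. Schmidt and C. Sohler (2018). Turning big data into tiny data: constant-size coresets for $k$-means, PCA and projective clustering. arXiv:1807.04518.

M. R. Garey and D. S. Johnson (1979). *Computers and Intractability*. Freeman.

S. Jegelka, S. Sra and A. Banerjee (2008). Approximation algorithms for Bregman co-clustering and tensor clustering. arXiv:0812.0389.

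M. Langberg and L. J. Schulman (2010). Universal $\epsilon$-approximators for integrals. *SODA*.

Y. Li, C. Ju, E. X. Fang and T. Zhao (2021). Implicit regularization of Bregman proximal point algorithm and mirror descent on separable data. arXiv:2108.06808.

M. Lucic, O. Bachem and A. Krause (2016). Strong coresets for hard and soft Bregman clustering with applications to exponential family mixtures. *AISTATS*.

K. Makarychev, A. Reddy and L. Shan (2020). Improved guarantees for $k$-means++ and $k$-means++ parallel. *NeurIPS*.

R. Nock, P. Luosto and J. Kivinen (2008). Mixed Bregman clustering with approximation guarantees. *ECML PKDD*.

E. Petrank (1994). The hardness of approximation: gap location. *Computational Complexity*.

## A Tools from Convex Analysis

Throughout the appendices, $K=\sqrt{\bar\kappa}\ge1$. Expanding the definition of $D$ gives two standard identities:

$$D(x,y)+D(y,x)=\langle\nabla w(x)-\nabla w(y),x-y\rangle, \tag{3}$$

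$$D(x,c)=D(x,y)+D(y,c)+\langle\nabla w(y)-\nabla w(c),x-y\rangle. \tag{4}$$

On $\mathbb R^d$, the next lemma is the classical co-coercivity inequality. That inequality can fail on a proper convex subset (Drori, 2018). We show that strong convexity limits the failure to a logarithmic factor.

**Lemma A.1.** Under Condition 2.2, for all $x,y\in\mathcal X$,

$$\|\nabla w(x)-\nabla w(y)\|_*^2\le2\mu\bar\kappa\,D(x,y).$$

*Proof.* Take $z,z'\in\mathcal X$ and let $g=\nabla w(z)-\nabla w(z')$. Choose $v$ with $\|v\|=\|g\|_*/L$ and $\langle g,v\rangle=\|g\|_*^2/L$. If $z-v\in\mathcal X$, then (4) gives

$$0\le D(z-v,z')=D(z-v,z)+D(z,z')-\langle g,v\rangle\le D(z,z')-\frac{\|g\|_*^2}{2L}. \tag{5}$$

If $w$ is extendable, we may take $\mathcal X=\mathbb R^d$, and (5) is the claim.

In general, by continuity we may assume that $x$ and $y$ are interior points. For $t\in[0,1]$, put

$$z_t=y+t(x-y),\qquad g_t=\nabla w(z_t),\qquad\varphi(t)=\langle g_t-g_0,x-y\rangle .$$

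Then $\varphi$ is nondecreasing, $\varphi(0)=0$, and $D(x,y)=\int_0^1\varphi(t)\,dt$.

The segment has positive distance from the boundary of $\mathcal X$, and $g_t$ is uniformly continuous. Hence (5) applies to $z_t$ and $z_{t'}$, in both orders, whenever $t'-t>0$ is small enough. Adding the two inequalities and using (3),

$$\|g_{t'}-g_t\|_*^2\le L\big(D(z_t,z_{t'})+D(z_{t'},z_t)\big)=L(t'-t)\big(\varphi(t')-\varphi(t)\big). \tag{6}$$

Inequality (6) extends to all $t<t'$: subdivide $[t,t']$ finely, then apply the triangle and Cauchy–Schwarz inequalities.

Let $m=\lceil\log_4\kappa\rceil$, $t_i=1-2^{-i}$ and $\Delta_i=\varphi(t_i)-\varphi(t_{i-1})$. Since $\varphi(t)\ge\sum_{i=1}^m\Delta_i\mathbf 1\{t\ge t_i\}$, integration gives $D(x,y)\ge\sum_{i=1}^m2^{-i}\Delta_i$. By (6),

$$\|g_{t_m}-g_0\|_*\le\sum_{i=1}^m\sqrt{L2^{-i}\Delta_i}\le\sqrt{mL\,D(x,y)} .$$

On the remaining piece, (6) and Condition 2.2 give

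$$\|g_1-g_{t_m}\|_*^2\le L^24^{-m}\|x-y\|^2\le2L\kappa4^{-m}D(x,y)\le2L\,D(x,y).$$

Therefore $\|g_1-g_0\|_*^2\le2(m+2)L\,D(x,y)$. Finally, $m+2\le3+\ln\kappa$. ∎

## B Proofs in Section 3

### Proof of Proposition 3.1

Each of the two terms in $\delta(x,y)^2$ is at most $2D(x,y)$, by Condition 2.2 and Lemma A.1 respectively. This proves the lower bound in (1).

For the upper bound, (3) and the AM–GM inequality give

$$D(x,y)\le\|\nabla w(x)-\nabla w(y)\|_*\,\|x-y\|=K\cdot\frac{\|\nabla w(x)-\nabla w(y)\|_*}{\sqrt{\mu\bar\kappa}}\cdot\sqrt\mu\,\|x-y\|\le\frac K2\delta(x,y)^2 .$$

For (2), start from (4) and bound $D(x,y)$ by part (1). By Lemma A.1, the inner product in (4) is at most

$$\sqrt{2\mu\bar\kappa D(y,c)}\,\|x-y\|\le\sqrt{2\bar\kappa D(y,c)}\,\delta(x,y).\qquad∎$$

### Proof of Theorem 3.2

We first bound the optimum of the metric problem. For each cluster $A$ of an optimal partition, choose $a\in A$ minimizing $D(a,c_A)$. Since $J(x,a)=\min_c\,[D(x,c)+D(a,c)]$, every $x\in A$ satisfies

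$$\rho(x,a)^2\le J(x,a)\le D(x,c_A)+D(a,c_A)\le2D(x,c_A).$$

Thus Step 2 returns a set $C_0\subseteq P$ with

$$\sum_{x\in P}\rho(x,C_0)^2\le2\alpha\,\mathrm{OPT}. \tag{7}$$

Next, let $z$ be the midpoint of $x$ and $y$. By Proposition 3.1(1),

$$\delta(x,y)^2\le2\delta(x,z)^2+2\delta(y,z)^2\le8\big(D(x,z)+D(y,z)\big)=8J(x,y).$$

Applying the triangle inequality for $\delta$ along a shortest path gives

$$\delta(x,y)^2\le8\rho(x,y)^2\qquad\text{for all }x,y\in P. \tag{8}$$

Hence $D(x,y)\le4K\rho(x,y)^2$ on $P$. By (7), assigning each point to its $\rho$-nearest center in $C_0$ costs at most $8\alpha K\,\mathrm{OPT}$. Replacing the centers by the cluster means cannot increase the cost. ∎

### Proof of Theorem 3.3

*Step 1: a gap version of partition into triangles.* Petrank (1994) proved that there are constants $B_0$ and $\epsilon_0>0$ for which the following problem is NP-hard. The input is a three-dimensional matching instance on $3q$ elements, each lying in at most $B_0$ triples. One must distinguish instances with a perfect matching from those in which every matching leaves at least $3\epsilon_0q$ elements uncovered.

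We apply the local replacement of Garey and Johnson (1979). Create a vertex for each element, and a gadget of nine new vertices for each triple $\{x,y,z\}$. For each $v\in\{x,y,z\}$, the gadget has vertices $v',v'',v'''$ and the triangles $\{v,v',v''\}$ and $\{v',v'',v'''\}$. It also has the central triangle $\{x''',y''',z'''\}$. The resulting graph $G$ has no other triangles and no clique of size four. Its maximum degree is at most a constant $\Delta$, and it has $n\le(3+9B_0)q$ vertices, with $n$ divisible by 3.

A perfect matching gives a partition of $G$ into triangles. In the gadget of a matched triple, use the central triangle and the three triangles $\{v,v',v''\}$. In every other gadget, use the three triangles $\{v',v'',v'''\}$.

Conversely, suppose that a family of disjoint triangles misses $u$ vertices. Select the triples whose gadget has no missed vertex and uses its central triangle. Such a gadget must use all three triangles $\{v,v',v''\}$, so the selected triples are disjoint. If an element $v$ is covered within a gadget that has no missed vertex, then $v'''$ can only be covered by the central triangle, so that triple is selected. Hence the selected triples leave at most $3u$ elements uncovered.

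It follows that, for an absolute constant $\beta>0$, it is NP-hard to distinguish the following cases.

- **Yes:** $G$ can be partitioned into triangles.
- **No:** every family of disjoint triangles misses at least $\beta n$ vertices.

*Step 2: the clustering instance.* For $\kappa\ge2$, let $s=1/\lfloor\sqrt{\kappa-1}\rfloor$ and

$$f(t)=\frac s2t^2+\begin{cases}t^2/(2s),&|t|\le s,\\ |t|-s/2,&|t|>s.\end{cases}$$

The curvature of $f$ lies between $s$ and $s+1/s$, so the condition number is at most $1+s^{-2}\le\kappa$. Moreover,

$$f(0)=0,\qquad f(\pm1)=1,\qquad\big|f(t)-|t|\big|\le s/2\quad\text{for }t\in[-1,1]. \tag{9}$$

Set $k=n/3$. For each vertex $v$, define $x_v\in\mathbb R^n$ by

$$x_v[u]=\begin{cases}1,&u=v,\\0,&u\text{ is adjacent to }v,\\-1,&\text{otherwise.}\end{cases}$$

Since $w$ is separable, the cost of a cluster is a sum of nonnegative contributions of the form (2), one for each coordinate.

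*Step 3: the Yes case.* Use the triangles as clusters, and fix one of them. In all but at most $3(\Delta+1)$ coordinates, its three points equal $-1$, and the contribution is zero. In each remaining coordinate, the three values lie either all in $[0,1]$ or all in $[-1,0]$. The function $|t|$ is affine on each of these intervals, so (2) and (9) bound the contribution by $3s$. Therefore

$$\mathrm{OPT}\le3(\Delta+1)sn .$$

*Step 4: the No case.* Fix any partition into $k$ clusters. Call a vertex *good* if it is adjacent to every other vertex of its cluster, and let $b$ be the number of vertices that are not good.

The good vertices of a cluster form a clique, so there are at most three of them. As there are $3k-b$ good vertices in total, at least $k-b$ clusters contain exactly three. These give disjoint triangles that miss at most $3b$ vertices. Hence $b\ge\beta n/3$.

If $u$ is not good, then coordinate $u$ takes both values $1$ and $-1$ in the cluster of $u$. For any center, those two points alone contribute at least $f(1)+f(-1)-2f(0)=2$ in that coordinate. Distinct vertices $u$ use distinct coordinates, so

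$$\mathrm{OPT}\ge2\beta n/3 .$$

The two cases differ by a factor of at least $2\beta/(9(\Delta+1)s)=\Omega(\sqrt\kappa)$. ∎

## C Proofs in Section 4

We first record an averaged form of Proposition 3.1. For a finite nonempty $A\subset\mathcal X$, define

$$r_A(x)^2=\frac1{|A|}\sum_{a\in A}\delta(x,a)^2 .$$

**Lemma C.1.** For every $c\in\mathcal X$,

$$\sum_{x\in A}r_A(x)^2\le4\sum_{x\in A}\delta(x,c)^2,\qquad\text{and in particular}\qquad\sum_{x\in A}r_A(x)^2\le16\,\mathrm{opt}(A). \tag{10}$$

For every nonempty set of centers $C$, with $T=\mathrm{cost}(A,C)/|A|$,

$$D(x,C)\le T+\frac K2r_A(x)^2+K\sqrt{2T}\,r_A(x). \tag{11}$$

*Proof.* The first inequality follows by summing $\delta(x,a)^2\le2\delta(x,c)^2+2\delta(a,c)^2$. The second follows by taking $c=c_A$ and using $\delta^2\le4D$.

For (11), apply Proposition 3.1(2) with $y=a\in A$ and with $c$ the center attaining $D(a,C)$. Then average over $a$ and apply Cauchy–Schwarz to the last term. ∎

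The next lemma is the part of the analysis of Arthur and Vassilvitskii (2007) that needs no geometry. We include the potential-function proof of Dasgupta (2013) to make clear that it does not use symmetry.

**Lemma C.2.** Run Algorithm 2 with any dissimilarity that is positive on distinct points and zero on equal points, and measure all costs in that dissimilarity. Let $A_1,\dots,A_k$ partition $P$. Suppose that, given any history and given that the next center falls in $A_j$, the expected new cost of $A_j$ is at most $b_j$. Then the expected final cost is at most $(2+\ln k)\sum_jb_j$.

*Proof.* After $t$ samples, call a part *hit* if some sample fell in it. Let $H_t$ be the total cost of the hit parts, $U_t$ the total cost of the other parts, and $u_t$ the number of other parts. The cost of a part never increases after its first hit, so $\mathbb EH_t\le\sum_jb_j$.

Let $W_t=t-(k-u_t)$ be the number of samples that fell in a previously hit part. Define $\Psi_t=W_tU_t/u_t$, with $\Psi_t=0$ if $u_t=0$. Then $\Psi_1=0$ and $\Psi_k=U_k$. Fix the history up to a time $t<k$, so that $u_t\ge k-t\ge1$.

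Suppose that the next sample falls in a part that has not been hit. That part is chosen in proportion to its cost, so its expected cost is at least $U_t/u_t$ by Cauchy–Schwarz. If $u_t>1$, the conditional expectation of $\Psi_{t+1}$ is therefore at most

$$\frac{W_t(U_t-U_t/u_t)}{u_t-1}=\Psi_t .$$

If $u_t=1$, then $\Psi_{t+1}=0$.

The next sample falls in a hit part with probability $H_t/(H_t+U_t)$, and then $\Psi$ increases by at most $U_t/u_t$. Combining the two cases, $\mathbb E[\Psi_{t+1}-\Psi_t]\le\mathbb EH_t/(k-t)$. Summing over $t$,

$$\mathbb E[H_k+U_k]\le\Big(1+\sum_{t=1}^{k-1}\frac1{k-t}\Big)\sum_jb_j\le(2+\ln k)\sum_jb_j .\qquad∎$$

### Proof of Theorem 4.1-(1)

Let $A$ be a cluster of an optimal partition, and write $r=r_A$. If $x$ becomes a center, then Proposition 3.1(1) bounds the average cost of $A$ by $Kr(x)^2/2$.

Given that the first center falls in $A$, it is uniform on $A$. By (10), the expected cost of $A$ is then at most $8K\,\mathrm{opt}(A)$.

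Now consider a later step, with current centers $C$ and $T=\mathrm{cost}(A,C)/|A|>0$. Given that the sample falls in $A$, it equals $x$ with probability $D(x,C)/(|A|T)$. The new average cost of $A$ is then at most

$$R(x):=\min\Big\{T,\ \frac K2r(x)^2\Big\}\le r(x)\sqrt{\frac{KT}2}.$$

By (11), the expected new cost of $A$ is at most

$$\sum_{x\in A}\frac{D(x,C)\,R(x)}T\le\sum_{x\in A}\Big(R(x)+\frac K2r(x)^2\,\frac{R(x)}T+K\sqrt{\frac2T}\,r(x)R(x)\Big).$$

Use $R\le Kr^2/2$ in the first term, $R\le T$ in the second, and $R\le r\sqrt{KT/2}$ in the third. With (10), the sum is at most

$$\big(K+K^{3/2}\big)\sum_{x\in A}r(x)^2\le32K^{3/2}\,\mathrm{opt}(A).$$

Lemma C.2 with $b_j=32\bar\kappa^{3/4}\mathrm{opt}(A_j)$ completes the proof. ∎

### Proof of Theorem 4.1-(2)

Measure costs in $\delta^2$, and let $T$ be the current average cost of an optimal cluster $A$. The triangle inequality gives $\delta(x,C)^2\le2T+2r(x)^2$. After sampling $x$, the average cost of $A$ is at most $\min\{T,r(x)^2\}$.

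The same calculation as above bounds the expected new cost of $A$ by $4\sum_{x\in A}r(x)^2\le64\,\mathrm{opt}(A)$. The uniform first sample satisfies this bound too. By Lemma C.2, the expected final cost in $\delta^2$ is at most $64(2+\ln k)\,\mathrm{OPT}$. The claim follows from $D\le K\delta^2/2$. ∎

### Proof of Theorem 4.2

*The generator.* Let $s=\lfloor\kappa^{1/8}\rfloor\ge\kappa^{1/8}/2$. Let $f$ be continuously differentiable, with

$$f''=s^8\ \text{ on }\ [-s^{-1},0]\cup[s-s^{-3},s],\qquad f''=1\ \text{ elsewhere.}$$

Index the coordinates of $\mathbb R^{k-1}$ by $0,\dots,k-2$, and set $w(x)=f(x_0)+\frac12\sum_{i\ge1}x_i^2$. Its condition number is $s^8\le\kappa$.

*The data.* Let $\ell=\lceil\ln k\rceil$. The dataset occupies $k+1$ locations.

| Location | Multiplicity |
|---|---|
| $a=0$ | $s^2$ |
| $b=s\,e_0$ | $1$ |
| $z_i=-s^{-1}e_0+e_i$, for $i\in[k-2]$ | $2s^8\ell$ each |
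| $h=-s^{-1}e_0$ | the sum of all other multiplicities |

The divergence generated by $f$ between scalars $x$ and $y$ is the integral of $|x-t|f''(t)$ over the interval with endpoints $x$ and $y$. This gives

$$D(a,h)=D(h,a)=\frac{s^6}2,\qquad D(b,h)\ge s^8,\qquad D(a,b)\ge s^6-\frac{s^2}2\ge\frac{s^6}2,\qquad D(b,a)\le s^2 .$$

Placing centers at all locations except $b$ shows that $\mathrm{OPT}\le s^2$.

*The seeding.* With probability $1/2$, the first center is $h$. Condition on this event. As in Makarychev et al. (2020), we realize the later samples by an exponential race, in which each unchosen location rings at a rate equal to its current total cost. These rates are as follows.

- The rate of $z_i$ is $s^8\ell$ until it is chosen, because no other location serves it better than $h$ does.
- The rate of $a$ is $s^8/2$ until it is chosen, because $D(a,b)\ge D(a,h)$ and $D(a,z_i)\ge D(a,h)$.
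- The rate of $b$ is $D(b,h)\ge s^8$ until $a$ or $b$ is chosen.

Take independent exponential clocks with these rates, and measure time in units of $s^{-8}$. Consider the event that $b$ rings before time $1/2$, that $a$ rings between times $1/2$ and $1$, and that some $z_i$ rings after time $1$. No rate changes on this event. Since $e^{-\ell}\ge1/(ek)$ and $k\ge3$, its probability is at least

$$\big(1-e^{-1/2}\big)\big(e^{-1/4}-e^{-1/2}\big)\big(1-e^{-(k-2)/(ek)}\big)\ge\frac1{135}.$$

On this event, the last location to ring is some $z_i$, and it is the only location without a center. The cost is then $s^8\ell$.

*Lloyd iterations.* On the same event, the first assignment groups $z_i$ with $h$, and every other location forms its own cluster. The shared center moves to $h+\theta e_i$ with $0<\theta\le1/2$. The divergences of $h$ and $z_i$ to this center are both below $1/2$, while their divergences to every other center are at least $1/2$. The partition is therefore a fixed point of Lloyd's iteration. Its cost is at least $2s^8\ell\cdot(1-\theta)^2/2\ge s^8\ell/4$.

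With or without Lloyd iterations, we conclude that

$$\frac{\mathbb E\,\mathrm{cost}(P,C)}{\mathrm{OPT}}\ge\frac1{270}\cdot\frac{s^8\ell}{4s^2}=\Omega\big(\kappa^{3/4}\ln k\big).\qquad∎$$

### Proof of Theorem 4.3-(1)

Take any partition of $P$ into at most $k$ parts. For $x$ in a part $A$, write $n(x)=|A|$ and $r(x)=r_A(x)$. Let $V=\sum_{x\in P}r(x)^2$, which is positive because some part contains two distinct points. Suppose that $V\le B\cdot\mathrm{OPT}$.

Fix $C$ with $|C|\le k$. In (11) we have $T\le\mathrm{cost}(P,C)/n(x)$, and also $\mathrm{cost}(P,C)\ge V/B$. Dividing (11) by $\mathrm{cost}(P,C)$ and taking the supremum over $C$ gives

$$\sigma(x)\le\bar\sigma(x):=\frac1{n(x)}+\frac{KB\,r(x)^2}{2V}+K\,r(x)\sqrt{\frac{2B}{n(x)V}} .$$

We have $\sum_x1/n(x)\le k$, and Cauchy–Schwarz gives $\sum_xr(x)/\sqrt{n(x)}\le\sqrt{Vk}$. Hence

$$\sum_{x\in P}\bar\sigma(x)\le k+\frac{KB}2+K\sqrt{2Bk}.$$

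For an optimal partition, (10) allows $B=16$, and the right-hand side is at most $k+14K\sqrt k$. For the partition computed by Algorithm 1, inequalities (10), (8) and (7) allow $B=64\alpha$. In that case $\bar\sigma$ is computable in polynomial time, and its sum is $O(k+K\sqrt k)$. ∎

### Proof of Theorem 4.3-(2)

If $\kappa<25k$, take $k+1$ distinct points and $w(x)=\|x\|_2^2/2$. Placing centers on all points but one shows that each point has sensitivity $1$ and belongs to every $\frac12$-coreset. This suffices, because $k\ge(k+\sqrt{\kappa k})/6$.

Otherwise, let $m=\lfloor\sqrt{\kappa/k}/5\rfloor\ge\sqrt{\kappa/k}/10$ and $\omega=\sqrt{k/\kappa}$. Define $f(t)=t^2/2$ for $t\ge0$ and $f(t)=\kappa t^2/2$ for $t<0$. On $\mathbb R^{m+1}$, use the generator

$$w(x)=\frac{x_0^2}2+\sum_{i=1}^mf(x_i).$$

Let $c_j=\Lambda j\,e_0$ for $j\in[k]$. The dataset consists of the points $x_{j,i}=c_j+e_i$ for $j\in[k]$ and $i\in[m]$, and we call the points with a common $j$ a group. Define the center sets

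$$C_0=\{c_1,\dots,c_k\},\qquad C_{j,i}=\big(C_0\setminus\{c_j\}\big)\cup\{c_j-\omega e_i\}.$$

Choose $\Lambda$ so large that, in each of these sets, every point is served by the center of its own group.

Under $C_0$, every point costs $1/2$. Under $C_{j,i}$, the costs are as follows.

- The point $x_{j,i}$ costs at least $\kappa\omega=\sqrt{\kappa k}\ge5km$.
- Every other point of group $j$ costs $1/2+\kappa\omega^2/2=(1+k)/2$.
- Every remaining point costs $1/2$.

The points other than $x_{j,i}$ together cost at most $km$. Thus every point has sensitivity at least $1/2$, and the total sensitivity is at least $km/2$.

Now consider a $\frac12$-coreset with total weight $W$, of which $W_j$ lies in group $j$. Testing it on $C_0$ gives $W\le3km/2$, so at least $k/2$ groups have $W_j\le3m$. If such a group omitted $x_{j,i}$, the cost of the coreset on $C_{j,i}$ would be

$$\frac W2+\frac{kW_j}2\le\frac{9km}4<\frac12\,\mathrm{cost}(P,C_{j,i}),$$

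a contradiction. So the coreset has at least $km/2$ points. Finally,

$$\frac{km}2\ge\frac{\sqrt{\kappa k}}{20}\ge\frac{k+\sqrt{\kappa k}}{24}.\qquad∎$$

### Proof of Corollary 4.4

We use the sensitivity sampling theorem in the form given by Feldman et al. (2018). Suppose that upper bounds on the sensitivities have sum $S\ge2$. Suppose also that, for every choice of scalars $u_x\ge0$, the ranges $\{x\in P:u_xD(x,C)\ge t\}$, indexed by $C$ and $t$, have VC dimension at most $\nu$. Then $O(S\nu\log S/\epsilon^2)$ samples, drawn in proportion to the upper bounds and reweighted, form an $\epsilon$-coreset with probability at least $2/3$.

For a fixed center $c$, the quantity $u_xD(x,c)$ is a linear function of $(u_xw(x),\,u_xx,\,u_x)\in\mathbb R^{d+2}$. Each range is therefore induced by an intersection of at most $k$ halfspaces in $\mathbb R^{d+2}$, which gives $\nu=O(dk\log(2k))$. Theorem 4.3(1) supplies $S=O(k+\sqrt{\bar\kappa k})$. ∎
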